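# How Much History Does Data Aggregation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer with $n$ items, $d$ features, and $m$ observations per item must decide, for each feature, whether its coefficient is shared by all items, by clusters of items, or by none. The method of Cohen, Zhang, and Jiao (2022) starts from item-level fits, so it needs $m\ge d$. We study how much data the decision requires when $m\le d$. We assume bounded coefficients, a demand index of bounded variance, and exogenous features with a common law and covariance at least of order $I/d$. The features are sub-Gaussian for linear demand and Gaussian otherwise. A cluster-level feature has at most $k$ clusters, with $k$ fixed, and the levels are separated by a small $\varepsilon$.

For linear demand, log-linear demand, and binomial logit demand with at least two trials, the minimax number of items is of order $(d/(m\varepsilon^2))^{2k}\log d$ for all $2k\le m\le d$. A polynomial-time algorithm attains it. For linear demand with unrestricted noise, the condition $m\ge 2k$ is necessary.

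Binary logit demand has a threshold at $m=\sqrt d$ instead. Fix $\gamma>0$. The same rate holds if $m\ge d^{1/2+\gamma}$ and $1/\varepsilon$ is polynomially bounded. If $m\le d^{1/2-\gamma}$ and $\varepsilon\to0$, however slowly, then no polynomial number of items suffices in the worst case. Even a coefficient known to be shared cannot then be estimated consistently. The proof shows that the Hermite coefficients of the logistic function are algebraically independent functions of the scale.

*Key words:* data aggregation; clustering; short panels; logit model; minimax sample complexity

## 1. Introduction

Retailers carry many items and observe each one only briefly. They therefore pool data, and the right way to pool can differ across features. A holiday may affect all items equally, price sensitivity may take a few values, and the response to a display may be specific to each item.

Cohen et al. (2022) formalize this with a generalized linear model in which each feature has its own aggregation level and its own partition of the items. Their Data Aggregation with Clustering (DAC) algorithm fits each item separately, compares the fits to infer the levels, and then refits. Its guarantees hold as $m\to\infty$ with $n$ and $d$ fixed.

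Pooling matters most when the separate fits do not exist, that is, when $m<d$. This raises two questions. Can a wide catalog make up for short histories when the goal is to find the aggregation levels? If so, at what rate of exchange?

### 1.1. Main Results and Contributions

Let $n^*$ be the number of items needed to find the level and the number of clusters of every feature. Under the assumptions of Section 2, for fixed $k$, small $\varepsilon$, and large $d$, we prove the following.

| Demand model | History | $n^*$ |
|---|---|---|
| Linear, log-linear, or logit with at least two trials | $2k\le m\le d$ | $\asymp (d/(m\varepsilon^2))^{2k}\log d$ |
| Linear with unrestricted noise | $m<2k$ | $\infty$ |
| Binary logit, $\varepsilon\ge d^{-O(1)}$ | $d^{1/2+\gamma}\le m\le d$ | $\asymp (d/(m\varepsilon^2))^{2k}\log d$ |
| Binary logit, $\varepsilon\to 0$ | $m\le d^{1/2-\gamma}$ | superpolynomial in $d$ |

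**The rate of exchange.** In the first three models, the required history does not depend on the number of features. The bounds match in $d$, $m$, and $\varepsilon$, including the logarithm. The partitions of different features may be related in any way, so the catalog can contain exponentially many item types.

**A barrier for binary choice.** With one purchase decision per feature vector, the required history rises to about $\sqrt d$. Below this threshold, polynomially many items cannot distinguish a shared coefficient from one that varies slightly across all items. With two independent decisions at each feature vector, $2k$ observations are again enough.

**The source of the barrier.** Item-level moments reveal coefficients only up to an item-specific factor. Removing this factor with statistics of bounded degree would take an algebraic relation involving the Hermite coefficients of the link. We prove that the logistic link has none.

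### 1.2. Related Literature

*Grouped coefficients.* Bonhomme and Manresa (2015), Su et al. (2016), and Cytrynbaum (2020) recover latent groups from long panels. The last of these allows different partitions for different blocks of features. Li and Li (2026) obtain minimax estimation rates when few coefficients depart from a feature's shared value.

*Short histories.* The closest work concerns linear models. Gao and Pesaran (2023) identify and estimate finitely supported random coefficients in fixed dimension. Botosaru and Powell (2026) study coefficient moments when there are fewer observations than coefficients. Hermann and Holzmann (2021) select the coefficients with nonzero variance, which corresponds to $k=1$. Ramesh et al. (2021) find a quadratic tradeoff, like ours for $k=1$, in joint support recovery. Kong et al. (2020) use products of within-task averages to learn mixtures with few task types. We are not aware of earlier matching bounds for feature-specific cluster counts in high dimension.

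*Mixtures.* Our algorithm counts atoms through moments, following Lindsay (1989). The exponent $2k$ and the quadrature construction are familiar from one-dimensional mixtures (Wu and Yang 2020). The role of $2k$ observations per group is familiar from Vandermeulen and Scott (2019).

*Scale in choice models.* It is well known that logit coefficients are confounded with unobserved scale (Swait and Louviere 1993, Allison 1999). Here all features are observed and the noise scale is fixed. Random coefficient logit models are identified under suitable conditions (Fox et al. 2012), and our barrier concerns the amount of data that identification takes.

Our upper bound for binary choice combines three known ideas: estimating signal strength from about $\sqrt d$ observations (Kong and Valiant 2018), inverting Gaussian moment equations (Brillinger 1982, Chen et al. 2024), and removing bias by Taylor expansion on split samples (Koltchinskii and Li 2023). The independence proof is an elementary version of the Stokes automorphism arguments of Écalle and Ramis (see Mitschi and Sauzin 2016). To our knowledge, both the barrier and the independence statement are new.

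## 2. Model

For item $i\le n$ and observation $j\le m$, the demand satisfies

$$\mathbb E[Y_{i,j}\mid X_{i,j}]=G(\alpha_i+X_{i,j}'\beta_i). \tag{1}$$

The intercepts $\alpha_i$ and the coefficients $\beta_i\in\mathbb R^d$ are fixed and unknown. The pairs $(X_{i,j},Y_{i,j})$ are independent, and they are identically distributed within each item. We consider four models.

1. *Linear:* $G(u)=u$, with any noise distribution.
2. *Log-linear:* $G(u)=e^u$, with any noise distribution. This includes Poisson demand.
3. *Binomial logit:* $Y_{i,j}$ counts the successes in a known number $M\ge2$ of independent trials, and $G(u)=M/(1+e^{-u})$.
4. *Binary logit:* there is one trial. We code $Y_{i,j}\in\{-1,1\}$, so $G(u)=\tanh(u/2)$.

In Models 1 and 2, the noise distribution is unknown and may depend on the item and the features.

**Assumption 1.** For a known constant $K$:

(a) The vectors $X_{i,j}$ have a common law with mean zero and unknown covariance $\Sigma\succeq I/(Kd)$. They satisfy $\|v'X_{i,j}\|_{\psi_2}\le K(v'\Sigma v)^{1/2}$ for all $v$. In Models 2–4 they are Gaussian.

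(b) For all $i$ and $l$, we have $|\beta_{i,l}|\le1$, $|\alpha_i|\le K$, $\beta_i'\Sigma\beta_i\le K$, and $\mathbb EY_{i,j}^4\le K$.

The *standard instances* have $X_{i,j}\sim N(0,I/d)$ and $\alpha_i=0$, with standard normal noise in Model 1 and Poisson demand in Model 2. We take $K$ large enough to include them.

The *level* $k_l$ of feature $l$ is the number of distinct values among $\beta_{1,l},\dots,\beta_{n,l}$, capped at $k+1$. The feature is at the aggregate level if $k_l=1$, at the cluster level if $2\le k_l\le k$, and at the individual level if $k_l=k+1$.

Arbitrarily close values cannot be told apart, so some separation is needed. For a finite set $S\subset\mathbb R$, define

$$\Delta_l(S)=\Big(\frac1n\sum_{i=1}^n\operatorname{dist}(\beta_{i,l},S)^2\Big)^{1/2},\qquad \Delta_{l,q}=\min_{|S|\le q}\Delta_l(S).$$

The catalog is *$\varepsilon$-separated* if, for each $l$ and each $q\le k$, either $\Delta_{l,q}=0$ or $\Delta_{l,q}\ge\varepsilon$.

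Call $n$ *sufficient* if some procedure returns $(k_1,\dots,k_d)$ with probability at least $2/3$ on every $\varepsilon$-separated instance with $n$ items that satisfies Assumption 1. Let $n^*$ be the least integer such that every $n\ge n^*$ is sufficient, with $n^*=\infty$ if there is none.

Throughout, $d$ is sufficiently large. The positive constants $c$ and $C$, and the meaning of "sufficiently large," depend only on $k$, $K$, the model, and any fixed parameters named in the statement.

## 3. Data Aggregation with Moments

Let $\lambda_i=\mathbb E\,G'(\alpha_i+X_{i,j}'\beta_i)$ be the average slope of item $i$. By Assumption 1, it lies in a known interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. We have

$$\mathbb E[Y_{i,j}X_{i,j}]=\lambda_i\Sigma\beta_i. \tag{2}$$

This is immediate in Model 1 and follows from Gaussian integration by parts in the other models.

A single observation thus carries information about $\lambda_i\beta_{i,l}$. To count the values of $\beta_{i,l}$, we also need $\lambda_i$. In Models 1, 2, and 3, respectively, set

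$$T(y)=1,\qquad T(y)=y,\qquad T(y)=\frac{y(M-y)}{M-1}.$$

In each case $\mathbb E\,T(Y_{i,j})=\lambda_i$. Model 4 has no such function and needs a separate estimator.

**Algorithm 1.** Set $\eta=c_0\varepsilon^{2k}$ for a small constant $c_0$, and set $V=(d/m)^{2k}$.

1. Split the items into two halves. From the features of each half, compute approximations $v_1,\dots,v_d$ to the columns of $\Sigma^{-1}$ (Lemma 1 in Appendix B). Use them on the other half.
2. Split each item's history into $2k$ blocks of size $\lfloor m/(2k)\rfloor$. In block $t$, let $Z_{i,l,t}$ be the average of $Y_{i,j}v_l'X_{i,j}$. Let $\hat\lambda_{i,t}$ be the average of $T(Y_{i,j})$ or, in Model 4, the estimator of Lemma 2.
3. For $a=0,\dots,2k$, form
$$W_{i,l,a}=\prod_{t\le a}Z_{i,l,t}\prod_{t>a}\hat\lambda_{i,t}.$$
Clip it to $[-V/\eta,V/\eta]$ and average over the items to obtain $\hat\mu_{l,a}$.
4. Let $\Gamma$ be an $\eta$-net of $[-1,1]$ of size $O(1/\eta)$. For $s\in\Gamma^q$, write $\prod_{u\le q}(b-s_u)^2=\sum_a\pi_a(s)b^a$ and set $\hat L_l(s)=\sum_a\pi_a(s)\hat\mu_{l,a}$.
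5. Report as $\hat k_l$ the least $q\le k$ with $\min_{s\in\Gamma^q}\hat L_l(s)\le(\lambda_-\varepsilon)^{2k}/2$. Report the entries of the minimizer as the cluster values $\hat S_l$. If there is no such $q$, report $\hat k_l=k+1$.

For fixed $k$ and the sample sizes below, the running time is polynomial in $n$, $m$, and $d$.

**Proposition 1.** *Suppose that Assumption 1 holds and the catalog is $\varepsilon$-separated, with $0<\varepsilon\le1$. Suppose also that one of the following holds.*

*(a) The demand follows Model 1, 2, or 3, and $2k\le m\le d$.*

*(b) The demand follows Model 4, $d^{1/2+\gamma}\le m\le d$, and $\varepsilon\ge d^{-B}$, for fixed $\gamma,B>0$.*

*If*

$$n\ge C\Big(\frac{d}{m\varepsilon^2}\Big)^{2k}\log d, \tag{3}$$

*then, with probability at least $1-C/d$, Algorithm 1 returns $\hat k_l=k_l$ for all $l$, and $\Delta_l(\hat S_l)\le\varepsilon/10$ whenever $k_l\le k$.*

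## 4. The Limits of Data Aggregation

### 4.1. Matching Lower Bounds

**Proposition 2.** *There is $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(a) In each of Models 1–4 and for every $1\le m\le d$,*

$$n^*\ge c\Big(\frac{d}{m\varepsilon^2}\Big)^{2k}\log d .$$

*This holds even if the instance is known to be standard.*

*(b) In Model 1, $n^*=\infty$ whenever $m<2k$.*

Algorithm 1 is therefore optimal up to a constant factor for small $\varepsilon$. In particular, the order of $n^*$ falls with the $2k$-th power of the history.

### 4.2. The Square-Root Barrier for Binary Choice

One might expect the condition on $m$ in Proposition 1(b) to be an artifact of the algorithm. The next result shows that the exponent $1/2$ is intrinsic.

**Proposition 3.** *Consider the standard instances of Model 4.*

*(a) For each integer $D\ge1$, there are $h>0$ and $C$ with the following property. For every probability law $\mu$ on $[\frac12-h,\frac12+h]$, there is a law $\Pi_\mu$ on $[-1,1]^d$ with first marginal $\mu$. Let $\mathbb P_\mu$ be the law of the data when the $\beta_i$ are drawn independently from $\Pi_\mu$. Then, for all such $\mu,\tilde\mu$, all $n$, and all $m\le\sqrt d$,*

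$$\operatorname{TV}(\mathbb P_\mu,\mathbb P_{\tilde\mu})\le Cn\,(m/\sqrt d)^{D/2}. \tag{4}$$

*(b) For all $A,\gamma>0$, there is $\varepsilon_1>0$ such that $n^*>d^A$ whenever $m\le d^{1/2-\gamma}$ and $\varepsilon\le\varepsilon_1$.*

*(c) For the same $m$ and $\varepsilon_1$, suppose that $n\le d^A$ and that feature 1 is known to be at the aggregate level. Every estimator of its coefficient errs by at least $\varepsilon_1$, with probability at least $1/2-o(1)$, on some catalog.*

Take any sequence $\varepsilon\to0$ with $\varepsilon\ge d^{-B}$, and let $m=\lfloor d^{\,\theta}\rfloor$ with $0\le\theta\le1$. Propositions 1 and 3 show that $n^*$ is polynomially bounded if $\theta>1/2$ and superpolynomial if $\theta<1/2$.

The proof of Proposition 3 offsets a change in the first coefficient by a change in the distribution of the index scale $r=\|\beta_i\|/\sqrt d$. Let $\xi\sim N(0,1)$, let $h_j$ be the orthonormal Hermite polynomials, and define

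$$\varphi_j(r)=\mathbb E[h_j(\xi)\tanh(r\xi/2)].$$

These functions vanish for even $j$. The next proposition shows that varying $r$ gives enough freedom to offset any finite number of moments.

**Proposition 4.** *The functions $r,\varphi_1(r),\varphi_3(r),\varphi_5(r),\dots$ are algebraically independent over $\mathbb C$ on every open interval of $(0,\infty)$.*

This property depends on the link. The corresponding probit coefficient satisfies $\varphi_1^2(1+r^{-2})=2/\pi$.

## 5. Conclusion

Under Assumption 1, aggregation levels can be found from histories far too short for item-level estimation. For linear, log-linear, and repeated-choice demand, $2k$ observations per item suffice, and we determined the order of the number of items required. For single binary choices, the threshold for polynomially many items is $\sqrt d$. A retailer who controls the data collection can avoid this threshold by recording two independent decisions at each feature vector.

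The results have several limits. We recover levels and cluster values, not the cluster membership of each item. Our upper bounds need a common exogenous feature law, whereas Cohen et al. (2022) allow item-specific laws. The lower bounds are worst-case statements. Finally, we do not quantify how $\varepsilon_1$ depends on $A$, and we leave the window $m=d^{1/2+o(1)}$ open.

## Appendix A: Standard Facts

Facts (A1)–(A3) are in Chapters 2 and 4 of Vershynin (2018).

**(A1)** Let $S$ be the sample second-moment matrix of $N$ independent isotropic $K$-sub-Gaussian vectors in $\mathbb R^d$. If $N\ge d+t$, then $\|S-I\|\le C\sqrt{(d+t)/N}$ with probability at least $1-2e^{-t}$.

**(A2)** The centered average of $N$ i.i.d. variables of $\psi_2$-norm at most $\sigma$ has $\psi_2$-norm at most $C\sigma/\sqrt N$. The centered average of $N$ i.i.d. products $UV$ has $L^p$-norm at most $C\|U\|_{\psi_2}\|V\|_{\psi_2}\sqrt{p/N}$ for $2\le p\le N$.

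**(A3)** Suppose that $n$ independent centered variables are bounded by $b$ and have average variance at most $v$. Their average exceeds $t$ in absolute value with probability at most $2\exp(-nt^2/(2v+2bt/3))$.

**(A4)** (Fano.) Let $l$ be uniform on $\{1,\dots,L\}$ and let the data have law $\mathbb P_l$. For any $\mathbb P_0$, any guess of $l$ is correct with probability at most $(\max_l\operatorname{KL}(\mathbb P_l\|\mathbb P_0)+\log2)/\log L$.

**(A5)** (Gauss quadrature.) Some probability law on exactly $k$ points of $[-1,1]$ has the same first $2k-1$ moments as the uniform law.

**(A6)** (Mehler.) If $\xi$ and $\tilde\xi$ are jointly standard normal with correlation $\rho$, then $\mathbb E[h_j(\xi)h_{j'}(\tilde\xi)]=\rho^j\mathbf 1\{j=j'\}$.

**(A7)** A function that is holomorphic on $\operatorname{Re}z\ge0$ and is $O(e^{-c|z|})$ there vanishes identically (Titchmarsh 1939, §5.8).

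We also use a simple separation bound.

**(A8)** Suppose that $q+1$ sets are at pairwise distance at least $2\delta$, and each contains a fraction at least $w$ of the values $\beta_{i,l}$. Then $\Delta_{l,q}\ge\delta\sqrt w$, because any $q$ points are all at distance at least $\delta$ from one of the sets.

## Appendix B: Proofs of Statements

### Two Lemmas

Plugging in the inverse sample covariance can bias the coefficients. The first lemma avoids this by refining the inverse on fresh batches.

**Lemma 1.** *Let $0<\eta\le1/8$ and $N\ge Cd\log d/\eta^2$. From $N$ feature vectors, one can compute a matrix $\Omega$ and vectors $v_1,\dots,v_d$ with the following property. For any fixed set $\mathcal H$ of items, with probability at least $1-3/d$, for all $l$,*

$$\|\Sigma^{1/2}\Omega\Sigma^{1/2}-I\|\le2\eta,\qquad v_l'\Sigma v_l\le4Kd,\qquad \frac1{|\mathcal H|}\sum_{i\in\mathcal H}|v_l'\Sigma\beta_i-\beta_{i,l}|^{4k}\le\eta^{4k}.$$

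*Proof.* Let $J=\lceil\log(d/\eta)\rceil\le2\log d/\eta$. Form disjoint batches of sizes $N_0=\lfloor N/2\rfloor$ and

$$N_t=\Big\lfloor\frac N4\Big(\frac1J+2^{t-J-1}\Big)\Big\rfloor,\qquad t=1,\dots,J.$$

Let $\hat\Sigma_t$ be the second-moment matrix of batch $t$, and let $\Omega=\hat\Sigma_0^{-1}$. With $e_l$ the $l$-th unit vector, start from $v^{(0)}=0$ and iterate

$$v^{(t)}=v^{(t-1)}+\Omega(e_l-\hat\Sigma_tv^{(t-1)}).$$

Set $v_l=v^{(J)}$.

Write $S_t=\Sigma^{-1/2}\hat\Sigma_t\Sigma^{-1/2}$ and $P=S_0^{-1}$. Let $\mathcal E_t$ be the event that $\|S_0-I\|\le\eta$ and $\|S_{t'}-I\|\le1/8$ for $1\le t'\le t$. Each $N_t$ is at least a large multiple of $d/\eta$. By (A1),

$$\mathbb P(\mathcal E_J^c)\le 2e^{-d}+2Je^{-d/\eta}\le2/d.$$

On $\mathcal E_t$ we have $\|P-I\|\le\min(2\eta,1/7)$, $\|P\|\le8/7$, and $\|I-PS_t\|\le2/7$. This gives the first claim.

Put $u^{(t)}=\Sigma^{1/2}v^{(t)}$ and $u^*=\Sigma^{-1/2}e_l$, so that $\|u^*\|^2\le Kd$. Since $u^{(t)}=(I-PS_t)u^{(t-1)}+Pu^*$, we get $\|u^{(t)}\|\le2\|u^*\|$ on $\mathcal E_t$. This gives the second claim.

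The recursion can also be written as

$$u^{(t)}-u^*=(I-P)(u^{(t-1)}-u^*)+P(I-S_t)u^{(t-1)}.$$

With $g=\Sigma^{1/2}\beta_i$, which satisfies $\|g\|^2\le K$, this yields

$$v_l'\Sigma\beta_i-\beta_{i,l}=-g'(I-P)^Ju^*+\sum_{t=1}^Jg'(I-P)^{J-t}P(I-S_t)u^{(t-1)}.$$

Let $p=\lceil2\log d\rceil\ge4k$. Condition on the batches before $t$. On $\mathcal E_{t-1}$, (A2) bounds the $L^p$-norm of the $t$-th summand by $C7^{t-J}\sqrt{dp/N_t}$. Since $N_t\ge 2^{t-J}N/16$,

$$\big\|(v_l'\Sigma\beta_i-\beta_{i,l})\mathbf 1_{\mathcal E_J}\big\|_p\le K\sqrt d\,7^{-J}+C\sqrt{dp/N}\le\eta/e.$$

By Markov's inequality, the probability that $\mathcal E_J$ holds and the average of the $p$-th powers over $\mathcal H$ exceeds $\eta^p$ is at most $e^{-p}\le d^{-2}$. A union bound over $l$ and Jensen's inequality give the third claim. □

**Lemma 2.** *In the setting of Proposition 1(b), fix $\Omega$ satisfying the first bound of Lemma 1. From one block of item $i$, one can compute $\hat\lambda$ with $|\mathbb E\hat\lambda-\lambda_i|\le C\eta$ and $\mathbb E\hat\lambda^2\le C$. The constant $C$ does not depend on $c_0$.*

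*Proof.* For $z\ge0$, let $G_j(\alpha,z)=\mathbb E\,G^{(j)}(\alpha+\sqrt z\,\xi)$. These functions are smooth up to $z=0$, with $\partial_\alpha G_j=G_{j+1}$ and $\partial_zG_j=G_{j+2}/2$. The map $\Lambda=(G_0,\,zG_1^2)$ has Jacobian determinant

$$G_1(G_1^2+zG_1G_3-zG_2^2)=G_1\big(\mathbb E[G']\,\mathbb E[\xi^2G']-\mathbb E[\xi G']^2\big)>0,$$

where $G'$ is evaluated at $\alpha+\sqrt z\,\xi$. The equality is Gaussian integration by parts, and the inequality is Cauchy–Schwarz.

For each $z$, the function $G_0$ increases in $\alpha$ from $-1$ to $1$. Each of its level sets is thus a graph over $z\ge0$. The positive Jacobian makes $zG_1^2$ strictly increasing along that graph. Hence $\Lambda$ is a smooth embedding of $[-K,K]\times[0,K]$. There is therefore a smooth, compactly supported $f$ on $\mathbb R^2$ with $G_1=f\circ\Lambda$ on this rectangle. In particular, $\lambda_i=f(\Lambda_i)$, where $\Lambda_i=\Lambda(\alpha_i,\beta_i'\Sigma\beta_i)$.

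Fix an integer $D\ge(2kB+1)/\gamma$. Split the block into $D+1$ pairs of equal sub-blocks. In pair $t=0,\dots,D$, let $U_t$ and $\tilde U_t$ be the two averages of $YX$, and let $\bar Y_t$ be the average of $Y$. The vectors $Q_t=(\bar Y_t,\,U_t'\Omega\tilde U_t)$ are i.i.d. By (2) and the bound on $\Omega$, their mean $\bar Q$ is within $C\eta$ of $\Lambda_i$.

Since $|Y|=1$, (A2) shows that the centered part of $\Sigma^{-1/2}U_t$ has $\psi_2$-norm at most $C/\sqrt m$ in every unit direction. Its length therefore has $L^p$-norm at most $C_p\sqrt{d/m}$. Expanding the bilinear form and conditioning on $U_t$ gives, for each fixed $p$,

$$\|Q_t-\bar Q\|_p\le C_p(m^{-1/2}+\sqrt d/m)\le 2C_pd^{-\gamma}.$$

Define

$$\hat\lambda=\sum_{a=0}^D\frac1{a!}\nabla^af(Q_0)[Q_1-Q_0,\dots,Q_a-Q_0].$$

The moment bound gives $\mathbb E\hat\lambda^2\le C$. Given $Q_0$, the mean of $\hat\lambda$ is the Taylor polynomial of $f$ around $Q_0$, evaluated at $\bar Q$. Thus $|\mathbb E\hat\lambda-f(\bar Q)|\le Cd^{-\gamma(D+1)}\le\eta$ for large $d$. Finally, $|f(\bar Q)-f(\Lambda_i)|\le C\eta$. □

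### Proof of Proposition 1

We prove both parts together.

• **Step 1.** *With probability at least $1-C/d$, for all $l$ and all $0\le a\le2k$,*

$$\Big|\hat\mu_{l,a}-\frac1n\sum_i\lambda_i^{2k}\beta_{i,l}^a\Big|\le C_1\eta, \tag{5}$$

*where $C_1$ does not depend on $c_0$.*

It suffices to prove the corresponding bound on each half $\mathcal H$. The other half supplies at least $nm/3$ feature vectors. By (3) and $m\le d$, this is enough for Lemma 1. Condition on these vectors, assume that the conclusions of the lemma hold, and write $\tilde\beta_{i,l}=v_l'\Sigma\beta_i$.

By (2), $\mathbb EZ_{i,l,t}=\lambda_i\tilde\beta_{i,l}$. By Cauchy–Schwarz, $\mathbb E[Y^2(v_l'X)^2]\le Cd$, so

$$\mathbb EZ_{i,l,t}^2\le C(\tilde\beta_{i,l}^2+d/m).$$

In all four models, $|\mathbb E\hat\lambda_{i,t}-\lambda_i|\le C\eta$ and $\mathbb E\hat\lambda_{i,t}^2\le C$. The factors of $W_{i,l,a}$ come from different blocks and are independent. The third bound of Lemma 1 now gives

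$$\frac1{|\mathcal H|}\sum_{i\in\mathcal H}|\mathbb EW_{i,l,a}-\lambda_i^{2k}\beta_{i,l}^a|\le C\eta,\qquad \frac1{|\mathcal H|}\sum_{i\in\mathcal H}\mathbb EW_{i,l,a}^2\le CV.$$

Clipping changes the mean of $W_{i,l,a}$ by at most $(\eta/V)\mathbb EW_{i,l,a}^2$, which averages to at most $C\eta$. By (A3), the clipped average deviates from its mean by more than $\eta$ with probability at most $2\exp(-cn\eta^2/V)$. By (3), this is at most $d^{-2}$. A union bound proves (5).

• **Step 2.** *Inequality (5) implies the conclusions.*

For $s\in\Gamma^q$, let $S$ be its set of entries and define

$$L_l(s)=\frac1n\sum_i\lambda_i^{2k}\prod_{u\le q}(\beta_{i,l}-s_u)^2.$$

Since $\sum_a|\pi_a(s)|\le4^k$, we have $|\hat L_l(s)-L_l(s)|\le4^kC_1\eta$. By Jensen's inequality,

$$L_l(s)\ge\lambda_-^{2k}\Delta_l(S)^{2q}. \tag{6}$$

If $q<k_l$, separation and (6) give $L_l(s)\ge(\lambda_-\varepsilon)^{2k}$ for every $s$. If $q=k_l\le k$, rounding the true values to $\Gamma$ gives some $s$ with $L_l(s)\le C\eta^2$. For small $c_0$, the threshold in Algorithm 1 separates these cases, so $\hat k_l=k_l$.

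When $q=k_l\le k$, the minimizer satisfies $L_l(s)\le C\eta$. For small $c_0$, (6) gives $\Delta_l(\hat S_l)\le(Cc_0)^{1/(2k)}\varepsilon\le\varepsilon/10$. □

### Proof of Proposition 2

Let $h=C_2\varepsilon\le1$. Let $\mu_1$ be uniform on $[-h,h]$, and let $\mu_0$ be its $k$-point quadrature from (A5).

Choose $C_2=C_2(k)$ large. By (A8) and Hoeffding's inequality, the following holds with probability at least $1-Ce^{-cn}$. A column of $n$ independent draws from $\mu_0$ is $\varepsilon$-separated and has level $k$. A column drawn from $\mu_1$ is $\varepsilon$-separated and has level $k+1$. The constants in this probability depend only on $k$.

**Part (a).** Let $L=\lfloor d^{1/4}\rfloor$ and $n=\lfloor c_1(d/(m\varepsilon^2))^{2k}\log d\rfloor$, with $c_1\le 1$ chosen below. Set $\beta_{i,l}=0$ for $l>L$. Under $\mathbb P_0$, draw all other entries independently from $\mu_0$. Under $\mathbb P_l$, for $1\le l\le L$, draw column $l$ from $\mu_1$ instead.

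Condition the first $L$ coordinates of every feature vector to be at most $1/(Lh)$ in absolute value. This changes each law by at most $2nmL\exp(-\sqrt d/(2h^2))$ in total variation, which is $o(1)$ uniformly in $m$ and $\varepsilon$. All demand indices now lie in $[-1,1]$.

• **Step 1.** *We have $\operatorname{KL}(\mathbb P_l\|\mathbb P_0)\le Cn(h^2m/d)^{2k}$.*

Consider one item. Reveal its features and all its coefficients except the $l$-th, which can only increase the divergence. Let $x_1,\dots,x_m$ be its values of feature $l$, and let $S=\sum_jx_j^2$. Let $f_b$ be the density of its demands when $\beta_{i,l}=b$, and put $F_u=\int f_b\,d\mu_u(b)$ for $u=0,1$. Fix an atom $b_0$ of $\mu_0$ with mass at least $1/k$, and let $o_j$ be the demand indices at $b=b_0$.

Each standard instance is a canonical exponential family whose cumulant function $H$ is holomorphic on $|u|<\pi$. Therefore

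$$\mathcal K(z,\tilde z):=\int\frac{f_{b_0+z}f_{b_0+\tilde z}}{f_{b_0}}=\exp\sum_j\big[H(o_j+zx_j+\tilde zx_j)-H(o_j+zx_j)-H(o_j+\tilde zx_j)+H(o_j)\big].$$

For complex $|z|,|\tilde z|\le S^{-1/2}$, all arguments of $H$ have modulus at most 3. The $j$-th bracket then has modulus at most $C|z||\tilde z|x_j^2$, so $|\mathcal K|\le C$. By Cauchy's estimates, the coefficient of $z^a\tilde z^{\tilde a}$ has modulus at most $CS^{(a+\tilde a)/2}$.

The signed measure $\nu=\mu_1-\mu_0$ annihilates polynomials of degree below $2k$. If $4h\sqrt S\le1$, the bound $F_0\ge f_{b_0}/k$ gives

$$\operatorname{KL}(F_1\|F_0)\le\chi^2(F_1\|F_0)\le k\iint\mathcal K(b-b_0,\tilde b-b_0)\,d\nu(b)\,d\nu(\tilde b)\le C\sum_{a,\tilde a\ge2k}(2h\sqrt S)^{a+\tilde a}\le C(h^2S)^{2k}.$$

If $4h\sqrt S>1$, convexity gives

$$\operatorname{KL}(F_1\|F_0)\le\max_{b,\tilde b}\operatorname{KL}(f_b\|f_{\tilde b})\le Ch^2S\le C(h^2S)^{2k}.$$

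Finally, $\mathbb ES^{2k}\le C(m/d)^{2k}$ for Gaussian features, and the conditioning only decreases this moment. Summing over the items proves Step 1.

• **Step 2.** *This value of $n$ is not sufficient.*

For small $c_1$, Step 1 and (A4) show that any procedure finds a uniformly chosen $l$ with probability at most $1/3+o(1)$.

Now take $\varepsilon_0$ small, so that $n$ is at least a large multiple of $\log d$. Under $\mathbb P_l$, with probability $1-o(1)$, the catalog is $\varepsilon$-separated and $l$ is its only individual-level feature. If $n$ were sufficient, we could find $l$ with probability $2/3-o(1)$, a contradiction.

**Part (b).** Take $X_{i,j}\sim N(0,I/d)$, and set all coefficients except the first to zero. Let $Y_{i,j}=X_{i,j,1}B_{i,j}$, where the $B_{i,j}\in\{-1,1\}$ have mean $\beta_{i,1}$ and are independent of each other and of the features. This is an instance of Model 1.

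The probability of each value of $(B_{i,1},\dots,B_{i,m})$ is a polynomial in $\beta_{i,1}$ of degree at most $m\le2k-1$. Hence the data have the same law whether column 1 is drawn from $\mu_0$ or from $\mu_1$. As $n\to\infty$, both catalogs are $\varepsilon$-separated with probability tending to one, and their levels differ. No large $n$ is sufficient. □

### Proof of Proposition 3

**Part (a).** We use Proposition 4, which is proved independently below.

• **Step 1.** *Construction of $\Pi_\mu$.*

Let $\Phi$ range over the monomials of degree at most $D$, including 1, in the functions $\varphi_j$ with odd $j\le D$. Let $a$ range over $0,\dots,D$, and let $R\ge D+1$ be the number of pairs $(a,\Phi)$.

By Proposition 4, the $R$ functions $r^{-a}\Phi(r)$ are linearly independent on $[\frac14,\frac12]$. Choose points $r_1,\dots,r_R$ in this interval such that the matrix $\mathbf A$ with entries $\mathbf A_{(a,\Phi),u}=r_u^{-a}\Phi(r_u)$ is invertible.

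For a law $\mu$ on $[\frac12-h,\frac12+h]$, let $\mathbf D_\mu$ be the diagonal matrix whose $(a,\Phi)$ entry is $2^{-a}/\int b^a\,d\mu(b)$. Put

$$w^\mu=\mathbf A^{-1}\mathbf D_\mu\mathbf A\,w^0,\qquad w^0=(1/R,\dots,1/R)'.$$

The row $(a,\Phi)=(0,1)$ shows that the entries of $w^\mu$ sum to one. As $h\to0$, we have $\mathbf D_\mu\to I$ uniformly in $\mu$. Fix $h=h(D)<1/2$ so that all entries of $w^\mu$ are at least $1/(2R)$.

Draw independently $b\sim\mu$, a scale $r$ equal to $r_u$ with probability $w_u^\mu$, and uniform signs $\sigma\in\{-1,1\}^{d-1}$. Let $\Pi_\mu$ be the law of

$$\beta=(b,\,s\sigma),\qquad s=\Big(\frac{dr^2-b^2}{d-1}\Big)^{1/2}.$$

For $d\ge16$, this vector lies in $[-1,1]^d$, and $X'\beta\sim N(0,r^2)$. By construction,

$$\mathbb E[(b/r)^a\Phi(r)]=2^{-a}(\mathbf Aw^0)_{(a,\Phi)}\quad\text{for every }\mu. \tag{7}$$

• **Step 2.** *An exact formula for one item.*

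Let $\mathbb Q$ be the law under which the demands are uniform signs, independent of the features. Relative to $\mathbb Q$, one item has density $\ell_\beta=\prod_{j\le m}(1+Y_jG(X_j'\beta))$. By (A6),

$$\mathbb E_{\mathbb Q}[\ell_\beta\ell_{\tilde\beta}]=\Big(1+\sum_{j\text{ odd}}\varphi_j(r)\varphi_j(\tilde r)\rho^j\Big)^m=\sum_{N\ge0}\kappa_N(r,\tilde r)\rho^N,$$

where the second equality defines $\kappa_N$, and

$$\rho=\frac{\beta'\tilde\beta}{d\,r\tilde r}=\frac1d\Big(\frac br\cdot\frac{\tilde b}{\tilde r}+\frac sr\cdot\frac{\tilde s}{\tilde r}\,\sigma'\tilde\sigma\Big).$$

Let $\bar\ell_\mu=\int\ell_\beta\,d\Pi_\mu(\beta)$, and let $\nu$ be the difference between the laws of $(b,r)$ under $\mu$ and $\tilde\mu$. Then

$$\|\bar\ell_\mu-\bar\ell_{\tilde\mu}\|_{L^2(\mathbb Q)}^2=\iint\sum_{N\ge0}\kappa_N(r,\tilde r)\,\mathbb E_{\sigma,\tilde\sigma}[\rho^N]\,d\nu(b,r)\,d\nu(\tilde b,\tilde r). \tag{8}$$

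• **Step 3.** *The terms with $N\le D$ vanish.*

Fix $(\tilde b,\tilde r)$. As a function of $r$, the coefficient $\kappa_N$ is a linear combination of the monomials $\Phi$.

The odd moments of $\sigma'\tilde\sigma$ vanish, so only even powers of $s/r$ occur in $\mathbb E[\rho^N]$. Moreover, $(s/r)^2=(d-(b/r)^2)/(d-1)$. Thus $\mathbb E[\rho^N]$ is a polynomial in $b/r$ of degree at most $N$.

The $N$-th term is therefore a linear combination of the functions $(b/r)^a\Phi(r)$. By (7), its integral against $\nu$ is zero.

• **Step 4.** *The remaining terms are small.*

Since $|G|\le1$, we have $\sum_j|\varphi_j(r)\varphi_j(\tilde r)|\le1$. Hence $\sum_N|\kappa_N|t^N\le(1+t)^m\le e^{mt}$ for $0\le t\le1$. Apply this with $t=1/m$ when $|\rho|\le1/m$, and with $t=|\rho|$ otherwise. In both cases,

$$\sum_{N>D}|\kappa_N||\rho|^N\le e\,(m|\rho|)^{D+1}e^{m|\rho|}.$$

Also $|\rho|\le16/d+|\sigma'\tilde\sigma|/(d-1)$, so $\sqrt d\,\rho$ has bounded $\psi_2$-norm. For $m\le\sqrt d$, the right side of (8) is thus at most $C(m/\sqrt d)^{D+1}$.

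The total variation distance for one item is at most the $L^2(\mathbb Q)$ distance. For $n$ independent items it is at most $n$ times as large. This proves (4).

**Part (b).** We may assume $A\ge1$. Choose $D\ge k$ with $\gamma D/2>A$, and let $n=\lceil d^A\rceil$. Take $\mu$ to be the point mass at $\frac12$, and take $\tilde\mu$ uniform on $[\frac12-h,\frac12+h]$. By (4), the two data laws are at distance $o(1)$.

Under either prior, each entry of a column $l\ge2$ equals $r_u+O(1/d)$ with probability at least $1/(4R)$, for each $u$. The points $r_u$ are distinct, and there are at least $k+1$ of them.

By (A8), Hoeffding's inequality, and a union bound, there is $\varepsilon_1\in(0,h]$, independent of $d$, such that both catalogs are $\varepsilon_1$-separated with probability $1-o(1)$. They are then $\varepsilon$-separated for every $\varepsilon\le\varepsilon_1$. The level of feature 1 is 1 under $\mu$ and $k+1$ under $\tilde\mu$. No procedure can be correct with probability $2/3-o(1)$ under both laws, so $n^*>n$.

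**Part (c).** Apply (4) to the point masses at $\frac12-h$ and $\frac12+h$. The data laws are at distance $o(1)$. Under one of the two priors, any estimator errs by at least $h\ge\varepsilon_1$ with probability at least $1/2-o(1)$. The same then holds for some catalog in the support of that prior. □

### Proof of Proposition 4

Let $G(u)=\tanh(u/2)$, and let $\phi$ be the standard normal density. For odd $j$, define

$$F_j(r)=2\int_0^\infty z^jG(rz)\phi(z)\,dz.$$

Fix an odd $J$. The vector $F=(F_1,F_3,\dots,F_J)$ is an invertible linear transformation of $(\varphi_1,\varphi_3,\dots,\varphi_J)$, so it suffices to work with $F$.

Let $\mathcal R=\mathbb C[r,r^{-1},y_1,y_3,\dots,y_J]$. Let $\mathcal I$ be the ideal of all $P\in\mathcal R$ such that $P(r,F(r))$ vanishes on the given interval. We show that $\mathcal I=0$.

• **Step 1.** *Analytic continuation and expansion at zero.*

Rotate the path of integration to the ray $\arg z=\vartheta$, where $|\vartheta|\le\pi/8$. The resulting integral is holomorphic for $|\arg r+\vartheta|<\pi/2$. By Cauchy's theorem, these integrals agree where their domains overlap. Hence $F_j$ extends holomorphically to $|\arg r|<5\pi/8$. Every relation in $\mathcal I$ holds on this whole sector.

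Write $G(u)=\sum_ng_nu^n$ near zero. The function $G$ is holomorphic on $|u|\le2$ and bounded on $|\arg u|\le3\pi/8$. Treating $|u|\le1$ and $|u|>1$ separately gives, on that sector and for every $N$,

$$\Big|G(u)-\sum_{n<N}g_nu^n\Big|\le C|u|^N.$$

Choose $\vartheta=-(\arg r)/4$ and integrate. For $|\arg r|\le\pi/2$ and $0<|r|\le1$, we obtain

$$\Big|F_j(r)-\sum_{n<N}f_{j,n}r^n\Big|\le C^{N+1}\sqrt{N!}\,|r|^N\quad\text{for all }N\ge0, \tag{9}$$

where $f_{j,n}=2g_n\int_0^\infty z^{j+n}\phi(z)\,dz$. The formal series $\hat F_j=\sum_nf_{j,n}r^n$ is odd.

• **Step 2.** *We have $P\in\mathcal I$ if and only if $P(r,\hat F(r))=0$ as a formal series.*

After multiplying by a power of $r$, we may assume that $P$ is a polynomial. Bounds of the form (9) are preserved by sums and products, because $n!\,(N-n)!\le N!$. Thus $\Psi(r)=P(r,F(r))$ satisfies (9) with the series $P(r,\hat F(r))$. If $\Psi\equiv0$, this series is zero.

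Conversely, suppose that the series is zero. Optimizing (9) over $N$ gives $|\Psi(r)|\le Ce^{-c/|r|^2}$. By (A7), the function $z\mapsto\Psi((1+z)^{-1/2})$ vanishes, and so $\Psi\equiv0$. This proves Step 2.

Now let $P\in\mathcal I$. Since $\hat F$ is odd, $P(-r,-\hat F(r))=0$. By Step 2, $P(-r,-F(r))\equiv0$. Setting $r=-\mathrm i\tau$ gives

$$P\big(\mathrm i\tau,\,-F(-\mathrm i\tau)\big)=0\qquad\text{for all }\tau>0. \tag{10}$$

• **Step 3.** *The two continuations differ by a theta series.*

Both $F_j(\mathrm i\tau)$ and $-F_j(-\mathrm i\tau)$ are integrals of $2\mathrm iz^j\tan(\tau z/2)\phi(z)$. The first is taken along $\arg z=-\pi/8$ and the second along $\arg z=\pi/8$.

Between these rays, $\tan(\tau z/2)$ has simple poles at $z_\nu=\pi\nu/\tau$ for odd $\nu\ge1$, each with residue $-2/\tau$. Close the contour along the vertical lines $\operatorname{Re}z\in(2\pi/\tau)\mathbb N$, where the tangent has modulus at most 1. The residue theorem gives

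$$-F_j(-\mathrm i\tau)=F_j(\mathrm i\tau)-\frac{8\pi}\tau\sum_{\nu\text{ odd}}z_\nu^j\phi(z_\nu)=F_j(\mathrm i\tau)+\Theta_j(\mathrm i\tau,x_\tau). \tag{11}$$

Here $x_\tau=e^{-\pi^2/(2\tau^2)}$ and, for a constant $\omega\ne0$,

$$\Theta_j(r,x)=\frac\omega r\sum_{\nu\ge1,\ \nu\text{ odd}}\Big(\frac{\mathrm i\pi\nu}r\Big)^jx^{\nu^2}.$$

• **Step 4.** *Let $P\in\mathcal I$, and write $P(r,y+\Theta(r,x))=\sum_{N\ge0}P_N(r,y)x^N$ with $P_N\in\mathcal R$. Then every $P_N$ lies in $\mathcal I$.*

For $0<\tau\le1$, the function $x\mapsto P(\mathrm i\tau,F(\mathrm i\tau)+\Theta(\mathrm i\tau,x))$ is holomorphic on $|x|\le1/2$ and is bounded there by $C\tau^{-C}$. By (10) and (11), it vanishes at $x=x_\tau$.

Suppose that $P_0,\dots,P_{N-1}\in\mathcal I$. Then the first $N$ Taylor coefficients of this function vanish. Dividing by $x_\tau^N$ and applying Cauchy's estimates gives

$$P_N(\mathrm i\tau,F(\mathrm i\tau))=O(\tau^{-C}x_\tau)\qquad(\tau\to0).$$

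The right side is smaller than every power of $\tau$. Since (9) holds on the imaginary axis, the formal series $P_N(r,\hat F(r))$ is zero. By Step 2, $P_N\in\mathcal I$. Induction on $N$ proves Step 4.

• **Step 5.** *We have $\mathcal I=0$.*

Let $\mathcal I[[x]]$ be the set of power series in $x$ with all coefficients in $\mathcal I$. By Step 4, the substitution $y\mapsto y+\Theta$ maps $\mathcal I[[x]]$ into itself. Since $\Theta$ does not involve $y$, repeating the substitution shows that

$$P(r,y+t\Theta)\in\mathcal I[[x]]\qquad\text{for all }P\in\mathcal I\text{ and }t=0,1,2,\dots$$

This expression is a polynomial in $t$, so each of its coefficients lies in $\mathcal I[[x]]$. The linear coefficient is $\sum_j\Theta_j\,\partial P/\partial y_j$. Taking its coefficient of $x^{\nu^2}$ gives

$$\sum_j\nu^j\Big(\frac{\mathrm i\pi}r\Big)^j\frac{\partial P}{\partial y_j}\in\mathcal I\qquad\text{for every odd }\nu\ge1.$$

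A polynomial in $\nu$ with coefficients in the vector space $\mathcal R/\mathcal I$ is zero if it has infinitely many roots. Hence $\partial P/\partial y_j\in\mathcal I$ for every $j$.

The ideal $\mathcal I$ is therefore closed under differentiation in $y$. If it contained a nonzero element, repeated differentiation would produce a nonzero element of $\mathbb C[r,r^{-1}]$ in $\mathcal I$. Such a function cannot vanish on an interval. Thus $\mathcal I=0$. □
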